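# CONVEX/STOCHASTIC PROGRAMMING: DUALITY AND THE OPTIMAL POLICY BY ONE INDUCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives an elementary proof of Karmarkar's duality theorem for the multilocation inventory program with a closed, proper, convex loss. Under either a primal or a dual relative interior condition there is no duality gap, and the opposite problem attains its optimum. Under the dual condition, the description of the optimal policy by a static set and attached cones follows, and the states covered by the cones are identified exactly. The proof is an induction on the number of constraints. It invokes no separation theorem, compactness argument, or theory of linear inequalities.

---

The problem considered here is to move an initial vector of stocks, by activities with linear costs, to a target at which a convex loss is paid. It includes the distribution models of Gross [4] and of Karmarkar and Patel [9], and the stochastic program of Williams [12]. Karmarkar analyzed it in [7], the lead article of the March 1979 issue of the *Naval Research Logistics Quarterly*, and extended the analysis to several periods in [8]. That issue contains many unrelated articles. The main theorem treated here is that of [7]: the duality theorem (its Proposition 2), together with the form of the optimal policy and value function drawn from it (its Propositions 4, 6 and 7).

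Karmarkar obtains duality by citing the polyhedral case of Fenchel's theorem [10, Theorem 31.1]. Behind that citation stand the separation theorem for convex sets, the theory of polyhedra, and a sharper separation theorem for a polyhedron and a convex set [10, Theorem 20.2]. The recent treatment of the last result by Cuong, Mordukhovich, Nam and Sandine [3] also uses repeated separation. The shortest route previously known to me has two stages. One first takes a subgradient of a perturbation function relative to the affine hull of the domain, and then uses linear programming duality to complete the multiplier. This requires both a supporting hyperplane theorem and Farkas' lemma. Short proofs of the latter are given by Bartl [1, 2] and Kager [6].

The proof below replaces both stages by one induction, about as long as a proof of Farkas' lemma alone. Two of its ingredients are borrowed. Discarding the last constraint if it is redundant, and otherwise restricting to its hyperplane, is the scheme Bartl uses for linear functions. Choosing a multiplier between two families of slopes is the one-dimensional step of the Hahn–Banach theorem, which goes back to Helly [5]. What is added is the observation that a point showing the last constraint to be needed does two jobs. Moving toward it carries the relative interior hypothesis onto the hyperplane, and evaluating at it fixes the sign of the multiplier. I have not found this argument in the literature.

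The next section states the problem. Duality is then proved and the optimal policy is deduced. Two examples show where statements in [7] need qualification. The few background facts used, including $L^{**}=L$, are proved in the appendix.

## CONVEX/STOCHASTIC PROGRAMS

Let $A$ be a real $n\times m$ matrix, let $c\in R^m$, and let $L:R^n\to R\cup\{+\infty\}$ be closed, proper and convex. For an initial state $x\in R^n$ the program is

$$(CP)\qquad v(x)=\inf\{cz+L(y):\ y=x+Az,\ z\ge 0\}.$$

Write $L^*(\sigma)=\sup_y\{\sigma y-L(y)\}$ and $P=\{\pi:\pi A\le c\}$. The dual program is

$$(CD)\qquad d(x)=\sup_\pi\varphi(\pi,x),\qquad 
\varphi(\pi,x)=\begin{cases}-\pi x-L^*(-\pi),&\pi\in P,\\ -\infty&\text{otherwise.}\end{cases}$$

The two interior point conditions are:

(a) $x+Az\in\operatorname{ri}(\operatorname{dom}L)$ for some $z\ge0$;

(b) $-\pi\in\operatorname{ri}(\operatorname{dom}L^*)$ for some $\pi\in P$.

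Neither requires any linear inequality to hold strictly. In [7], condition (a) is printed without the translation by $x$. Example 1 shows that the translation is necessary.

If $\pi\in P$, $z\ge0$ and $y=x+Az$, then

$$cz+L(y)-\varphi(\pi,x)=(c-\pi A)z+\big[L(y)+L^*(-\pi)+\pi y\big].\tag{1}$$

Both terms on the right are nonnegative, the second possibly $+\infty$. Hence $d(x)\le v(x)$.

## DUALITY & OPTIMALITY CONDITIONS

We begin with a multiplier rule. Its statement is classical (see [10, Theorem 28.2]); the simplification lies in its proof.

**PROPOSITION 1:** Let $D\subset R^N$ be convex, let $f:D\to R$ be convex, and let $g_1,\dots,g_k$ be affine. Suppose that some $p\in\operatorname{ri}D$ satisfies all the constraints $g_i\le0$, and that $f\ge0$ at every point of $D$ satisfying them. Then there are $\lambda_1,\dots,\lambda_k\ge0$ such that

$$f+\lambda_1g_1+\dots+\lambda_kg_k\ge0\quad\text{on }D.$$

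**PROOF:** We use induction on $k$, the case $k=0$ being trivial. Put $g=g_k$. If the first $k-1$ constraints already imply $f\ge0$ on $D$, take $\lambda_k=0$ and apply the induction hypothesis. Otherwise some $u\in D$ satisfies them and has $f(u)<0$. Necessarily $g(u)>0$.

Since $g(p)\le0$, the segment from $p$ to $u$ contains a point $q\ne u$ with $g(q)=0$. This point satisfies the first $k-1$ constraints. It lies in $\operatorname{ri}D$, and hence in the relative interior of $D_0=D\cap\{g=0\}$ (facts A1 and A2 of the appendix). The induction hypothesis, applied to $D_0$, gives $\lambda_1,\dots,\lambda_{k-1}\ge0$ such that

$$h=f+\sum_{i<k}\lambda_ig_i$$

is nonnegative on $D_0$. The function $h$ is convex on $D$, and $h(u)\le f(u)<0$.

If $a,b\in D$ and $g(a)>0>g(b)$, the point $\dfrac{g(a)\,b-g(b)\,a}{g(a)-g(b)}$ lies in $D_0$. Convexity gives $g(a)h(b)-g(b)h(a)\ge0$, that is,

$$-\frac{h(a)}{g(a)}\le-\frac{h(b)}{g(b)}.\tag{2}$$

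Let $\lambda_k$ be the supremum of the left side over all $a\in D$ with $g(a)>0$. It is positive, because we may take $a=u$. It is finite, because we may take $b=q+\varepsilon(q-u)$ for small $\varepsilon>0$. The inequality $h+\lambda_kg\ge0$ now holds where $g>0$ by the definition of $\lambda_k$, where $g<0$ by (2), and where $g=0$ by the choice of $h$. ||

The duality theorem follows by applying this rule once to each program.

**PROPOSITION 2:** If (a) or (b) holds, then $v(x)=d(x)$. Under (a) the supremum in (CD) is attained. Under (b) the infimum in (CP) is attained. Under both, the common value is finite.

**PROOF:** Assume (a), so that $v(x)<+\infty$. If $v(x)=-\infty$, then $\varphi(\cdot,x)\equiv-\infty$ and there is nothing to prove. Otherwise apply Proposition 1 on $D=\operatorname{dom}L\times R^m$ to the function $cz+L(y)-v(x)$, with constraints $-z\le0$ and $\pm(y-x-Az)\le0$. We obtain $\mu\ge0$ and $\pi\in R^n$ such that

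$$L(y)+\pi(y-x)+(c-\pi A-\mu)z\ge v(x)\qquad(y\in\operatorname{dom}L,\ z\in R^m).$$

Since $z$ is unrestricted, $c-\pi A=\mu\ge0$, so $\pi\in P$. The infimum over $y$ gives $\varphi(\pi,x)\ge v(x)\ge d(x)$. Thus equality holds and $\pi$ is optimal.

Assume (b), so that $d(x)>-\infty$. If $d(x)=+\infty$, every $z\ge0$ has infinite total cost and there is nothing to prove. Otherwise apply Proposition 1 on $D=-\operatorname{dom}L^*$ to the function $d(x)+\pi x+L^*(-\pi)$, with constraints $\pi A-c\le0$. We obtain $z\ge0$ such that

$$cz-\pi(x+Az)-L^*(-\pi)\le d(x)\qquad(\pi\in D).$$

Take the supremum over $\pi$ and use $L^{**}=L$ (fact A4). This gives $cz+L(x+Az)\le d(x)\le v(x)$. Thus equality holds and $z$ is optimal.

Under both conditions, $-\infty<d(x)=v(x)<+\infty$. ||

As in [7], **condition (b) is assumed from here on**, except in the appendix. Call $(\pi,y)$ an *optimal pair* for $x$ if $v(x)$ is finite, $\pi$ solves (CD), and $y=x+Az$ for some $z$ solving (CP). Since $v=d$, this happens exactly when $\pi\in P$ and both terms on the right of (1) vanish. By fact A5, the optimality conditions are therefore

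$$\pi\in P,\qquad y\in\partial L^*(-\pi),\qquad y-x=Az\ \text{ for some } z\ge0\text{ with }(c-\pi A)z=0.\tag{3}$$

## PARAMETRIC ANALYSIS

We now let the initial state vary, and examine first the policy and then the value function. Put

$$\Gamma=\{(\pi,y):\pi\in P,\ y\in\partial L^*(-\pi)\}.$$

The *static set* $S$ consists of the vectors $y$ that occur in $\Gamma$. For $\pi\in P$, the normal cone to $P$ at $\pi$ is

$$K_\pi=\{w:(\pi'-\pi)w\le0\text{ for all }\pi'\in P\}.$$

**PROPOSITION 3:** Assume (b).

(i) The pair $(\pi,y)$ is optimal for $x$ if and only if $(\pi,y)\in\Gamma$ and $x\in y-K_\pi$. In that case $v(x)=L(y)+\pi(y-x)$.

(ii) If $x\in S$, it is optimal to do nothing, and $v(x)=L(x)$.

(iii) Every $x$ satisfying (a) lies in a cone $y-K_\pi$ with $(\pi,y)\in\Gamma$. In particular, the cones cover $R^n$ when $L$ is finite everywhere.

**PROOF:** We claim that

$$K_\pi=\{Az:\ z\ge0,\ (c-\pi A)z=0\}.$$

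For such a $z$ and any $\pi'\in P$, we have $(\pi'-\pi)Az\le(c-\pi A)z=0$. Conversely, let $w\in K_\pi$. Apply Proposition 1 on $R^n$ to the function $\pi'\mapsto(\pi-\pi')w$, with constraints $\pi'A-c\le0$. There is $z\ge0$ with

$$(\pi-\pi')w+(\pi'A-c)z\ge0\quad\text{for all }\pi'\in R^n.$$

The coefficient of $\pi'$ must vanish, so $w=Az$. Setting $\pi'=\pi$ gives $(c-\pi A)z\le0$, and hence equality. This proves the claim.

The equivalence in (i) is now a restatement of (3), and the value follows from $cz=\pi Az=\pi(y-x)$. For (ii), take $y=x$ and $z=0$ in (3). For (iii), Proposition 2 supplies an optimal pair, and (i) applies. When $L$ is finite everywhere, (a) holds with $z=0$. ||

This is the geometric form of the policy. Each point of $S$ is the vertex of one or more cones, and from any state in such a cone it is optimal to move to the vertex. The next result describes the value function and determines which states the cones cover.

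**PROPOSITION 4:** Assume (b).

(i) The function $v$ is closed, proper and convex, $v\le L$, and $\operatorname{dom}v=\operatorname{dom}L-\{Az:z\ge0\}$.

(ii) $v^*(\sigma)=L^*(\sigma)$ if $-\sigma\in P$, and $v^*(\sigma)=+\infty$ otherwise.

(iii) A vector $\pi$ belongs to an optimal pair for $x$ if and only if $-\pi\in\partial v(x)$. Thus the cones cover exactly the states at which $v$ is subdifferentiable.

**PROOF:** The choice $z=0$ gives $v\le L$, and the domain is read from (CP). By Proposition 2 and (b), $v=d$ is the supremum of a nonempty family of affine functions. This proves (i). Next,

$$v^*(\sigma)=\sup_{y,\ z\ge0}\{\sigma(y-Az)-cz-L(y)\}=L^*(\sigma)+\sup_{z\ge0}(-\sigma A-c)z,$$

which is (ii).

It follows that $\varphi(\pi,x)=-\pi x-v^*(-\pi)$. So $\pi$ solves (CD) with a finite value exactly when $v(x)+v^*(-\pi)=-\pi x$, that is, when $-\pi\in\partial v(x)$. Proposition 2 provides a primal solution to complete the pair. The last assertion follows from Proposition 3(i). ||

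## TWO EXAMPLES

In both examples $n=m=1$ and $A=c=1$, so stock can be bought at unit price but cannot be discarded. Condition (b) holds with $\pi=0$.

**EXAMPLE 1:** Let $L(y)=-\sqrt{1-y^2}$ on $[-1,1]$, and $L(y)=+\infty$ elsewhere. This is the standard example of a function without subgradients at its endpoints, recalled in the appendix of [7]. Here $L^*(\sigma)=\sqrt{1+\sigma^2}$. At $x=1$ we have $v(1)=d(1)=0$, whereas

$$\varphi(\pi,1)=-\pi-\sqrt{1+\pi^2}<0\qquad(\pi\le1).$$

The dual optimum is not attained, although $\operatorname{ri}(\operatorname{dom}L)$ meets $\{Az:z\ge0\}$. Hence (a) must involve $x$. The example also shows that a feasible state can lie in none of the cones.

**EXAMPLE 2:** Proposition 5 of [7] asserts that one static target cannot lie in the cone of another. This fails when there are ties. For $L(y)=|y|$, both $(1,0)$ and $(1,-1)$ belong to $\Gamma$. Since $K_1=[0,\infty)$, the target $-1$ lies in the cone $0-K_1$.

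The assertion is true when $L$ is strictly convex on its domain. Indeed, cones with distinct vertices are then disjoint. A common state would have two distinct optimal targets by Proposition 3(i), and averaging the two solutions would lower the cost.

## A BASE-STOCK PROPERTY

The base-stock theorem for Leontief systems [7, Proposition 14] is the case in which one normal cone contains the nonnegative orthant.

**PROPOSITION 5:** Assume (b). Suppose that $\pi^0\in P$ maximizes $\pi w$ over $P$ for every $w\ge0$, and let $y^0\in\partial L^*(-\pi^0)$. Then $y^0$ is an optimal target for every $x\le y^0$.

**PROOF:** We have $(\pi^0,y^0)\in\Gamma$, and the hypothesis gives $y^0-x\in K_{\pi^0}$. Apply Proposition 3(i). ||

## SUMMARY

One multiplier rule, proved by induction from the definition of convexity, yields the duality and policy theorems for the multilocation program. Applied to the primal problem under (a), it produces optimal prices. Applied to the dual problem under (b), it produces optimal activities. Applied to a linear function, it identifies the cones of the optimal policy. Under (b), these cones cover precisely the states at which the value function has a subgradient.

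## APPENDIX

### CONVEX ANALYSIS

The terminology is that of [10]. The domain of a function is the set where it is less than $+\infty$. A function is proper if its domain is nonempty and it never equals $-\infty$. A proper function is closed if it is lower semicontinuous. A point $p\in D$ belongs to $\operatorname{ri}D$ if $D$ contains a ball about $p$ in the affine hull $\operatorname{aff}D$. Below, $D$ is convex.

**A1.** *If $p\in\operatorname{ri}D$, $u\in D$ and $0\le t<1$, then $(1-t)p+tu\in\operatorname{ri}D$.*

If $B\subset D$ is a relative ball about $p$, then $(1-t)B+tu\subset D$ is a relative ball about the new point.

**A2.** *If $H$ is affine and $q\in H\cap\operatorname{ri}D$, then $q\in\operatorname{ri}(D\cap H)$.*

This holds because $\operatorname{aff}(D\cap H)\subset H\cap\operatorname{aff}D$.

**A3.** *If $D$ is nonempty, so is $\operatorname{ri}D$.*

A maximal affinely independent subset of $D$ spans a simplex in $D$ with the same affine hull as $D$. Its barycenter lies in $\operatorname{ri}D$.

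**A4.** *If $L$ is closed, proper and convex and $\operatorname{dom}L^*\ne\emptyset$, as it is under (b), then $L^{**}=L$.*

This is the Fenchel–Moreau theorem. We derive it from case (a) of Proposition 2, whose proof did not use it. The device is the classical Pasch–Hausdorff envelope (see [11, Chapter 9]).

The definition of $L^*$ gives $L^{**}\le L$. Fix $y$ and a real number $r<L(y)$. By closedness, $L\ge r$ on a neighborhood of $y$. Also $L(w)\ge\sigma w-L^*(\sigma)$ for all $w$, where $\sigma$ is a fixed point of $\operatorname{dom}L^*$. Using the first bound inside the neighborhood and the second outside it, we have, for sufficiently large $M>0$,

$$L(w)+M\|w-y\|_1\ge r\quad\text{for all }w.$$

So the program with initial state $y$, activity matrix $[I,-I]$ and all unit costs equal to $M$ has value at least $r$. Every target can be reached in this program, so it satisfies (a) by A3. Hence some $\pi$ has $-\pi y-L^*(-\pi)\ge r$, and $L^{**}(y)\ge r$. Now let $r$ increase to $L(y)$.

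**A5.** *Under the hypotheses of A4, $y\in\partial L^*(\sigma)$ if and only if $L(y)+L^*(\sigma)=\sigma y$.*

For any proper $f$, the relation $s\in\partial f(w)$ means that $f(w')\ge f(w)+s(w'-w)$ for all $w'$. By the definition of the conjugate, this is equivalent to $f(w)+f^*(s)=sw$. Take $f=L^*$ and use A4.
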